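\documentclass[11pt, reqno]{amsart}
\usepackage{amssymb,latexsym}
\newtheorem{thm}{\bf Theorem}[section]
\newtheorem{lem}[thm]{\bf Lemma}
\newtheorem{prop}[thm]{\bf Proposition}
\newtheorem{rem}[thm]{\bf Remark}
\numberwithin{equation}{section}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cU}{\mathcal{U}}

\begin{document}
\baselineskip=17pt

\title[Beyond the small cost condition]{Optimal risk-sensitive controls for continuous time Markov chains beyond the small cost condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the risk-sensitive average cost problem for continuous time Markov chains on a countable state space. The action sets are compact, the rates and the cost are bounded and continuous in the action, the cost takes values in $[0,\bar c]$, every stationary control gives an irreducible chain, and a geometric Lyapunov condition holds with rate $\delta$. We determine the possible sets of risk parameters $\theta$ for which such a model has an optimal stationary control. They are exactly the analytic (Suslin) sets which contain an interval $(0,\theta_0]$ with $\theta_0\bar c>\delta$. The corresponding set for Markov controls can be any analytic superset. The examples are nearest neighbour walks in the quarter plane with five phases and at most four actions in each state. We also construct such a walk which has an optimal stationary control for every $\theta$, but for which an optimal control cannot be chosen as a Borel function of $\theta$.
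\end{abstract}

\maketitle

\section{\textbf{Introduction and Preliminaries}}

A risk-sensitive controller judges an accumulated cost $C_T$ by $\E\exp(\theta C_T)$, where $\theta>0$ measures aversion to risk. In the average cost problem one minimises the exponential growth rate of this quantity. On a countable state space the expectation may be dominated by rare paths which travel far from the origin, even if the chain is geometrically stable. Existence theorems usually exclude this by requiring that $\theta$ times the supremum of the cost be less than the rate of stability. This is the small cost condition. It is natural to ask what happens when it fails. One might expect optimal controls to exist up to a critical value of $\theta$, or for all $\theta$ outside a small set. We show that neither is true, and we identify all the sets of $\theta$ which can occur.

The subject goes back to Howard and Matheson \cite{HM}; see \cite{BB} for a survey. For continuous time chains on a countable space, Ghosh and Saha \cite{GS} obtained an optimal stationary control from a Lyapunov condition, the small cost condition and a uniform bound on mean hitting times. They also raised the problem of finding such a control algorithmically. Later work includes \cite{GH} and \cite{BP}. Biswas and Pradhan \cite{BP} allow unbounded rates, need no bound on hitting times, and prove convergence of policy iteration under stability assumptions. For bounded costs and a geometric Lyapunov condition they retain the small cost condition. In discrete time, Cavazos-Cadena \cite{CC1}, \cite{CC2} showed that irreducibility and bounded mean hitting times give an optimal stationary control for every $\theta$. The counterexamples in \cite{CC1}, \cite{CC2}, \cite{CF}, \cite{Ja} concern the failure of the optimality equation or the dependence of the value on the initial state. The dependence of optimal controls on $\theta$ in finite models is studied in \cite{BPS}. To our knowledge the set of $\theta$ for which an optimal control exists has not been characterised.

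We use the model of \cite{GS}. The state space $S$ is countable and has a distinguished state $0$. In state $i$ the action $u$ is taken from a compact metric space $U_i$. The chain then jumps to $j\neq i$ at rate $\lambda_{ij}(u)$, and cost accrues at rate $c(i,u)$. Put $\lambda_{ii}(u)=-\sum_{j\neq i}\lambda_{ij}(u)$. We fix $\bar c>0$ and $\delta>0$. By a \emph{model} we mean data with the following properties.

\noindent\textbf{(A1)} The functions $\lambda_{ij}$ and $c(i,\cdot)$ are continuous, and $0\leq c\leq\bar c$.

\noindent\textbf{(A2)} There is $M\in(0,\infty)$ with $-\lambda_{ii}(u)\leq M$ for all $i,u$.

\noindent\textbf{(A3)} For each $i$ the series defining $\lambda_{ii}$ is uniformly convergent on $U_i$.

\noindent\textbf{(A4)} The chain is irreducible under each stationary control.

\noindent\textbf{(A5)} There are $V:S\to[1,\infty)$ and $b<\infty$ such that
$$\sum_j\lambda_{ij}(u)V(j)\leq-\delta V(i)+b1_{\{0\}}(i)\quad\mbox{for all }i,u\,.$$

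In \cite{GS} the constant $\delta$ in the Lyapunov condition is multiplied by an unbounded function $W\geq1$. Under \textbf{(A2)} the left side above is at least $-MV(i)$, so $W$ cannot be unbounded, and we take $W\equiv1$. As in \cite{BP}, we do not assume bounded mean hitting times; Remark \ref{doeblin} describes what happens if one does.

A Markov control is a map $\bu(t,i)\in U_i$ which is measurable in $t$. It is stationary if it does not depend on $t$. We write $\cU$ and $\cU_s$ for the two classes. Let $C_T=\int_0^Tc(X_t,\bu(t,X_t))\,dt$ and
$$J^{\bu}(\theta,i)=\limsup_{T\to\infty}\frac1T\log\E_i^{\bu}e^{\theta C_T},\qquad J^*(\theta)=\inf_{i\in S}\inf_{\bu\in\cU}J^{\bu}(\theta,i)\,.$$
The function $J^*$ is nonnegative, nondecreasing and Lipschitz. We shall see that it does not change if the initial state is fixed and $\cU$ is replaced by $\cU_s$. A control is \emph{optimal at} $\theta$ if $J^{\bu}(\theta,i)=J^*(\theta)$ for all $i$.

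Recall that a subset of a Polish space is \emph{analytic} if it is the projection of a Borel subset of a product of Polish spaces. Every Borel set is analytic, but not conversely. Every nonempty analytic set is a continuous image of $\mathcal N=\{0,1,2,\dots\}^{\mathbb N}$; see \cite[Section 14]{Ke}. We treat two problems.

\noindent\textbf{Existence Problem:} Let $\Theta_s$ be the set of $\theta>0$ at which some stationary control is optimal, and let $\Theta$ be the corresponding set for Markov controls. Which pairs $(\Theta_s,\Theta)$ arise from models? We prove that they are exactly the pairs of analytic sets $E\subset E'\subset(0,\infty)$ such that $E\supset(0,\theta_0]$ for some $\theta_0>\delta/\bar c$. Thus in each model existence persists slightly past the small cost threshold, the threshold cannot be raised for all models at once, and beyond it analyticity is the only restriction on $\Theta_s$.

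\noindent\textbf{Selection Problem:} When optimal controls exist, can one be found by an iterative scheme? For $\theta\bar c\leq\delta$ an optimal control can be chosen as a Borel function of $\theta$. Given any interval above the threshold, we construct a model with $\Theta_s=(0,\infty)$ in which this is impossible on that interval. Hence no scheme whose iterates are Borel in $\theta$ converges to an optimal control for all $\theta$. We also prove a version for computable schemes at a single value of $\theta$.

Several ideas are borrowed. Proposition \ref{value} is an instance of negative dynamic programming \cite{St}, and the limit argument in Lemma \ref{closed} follows \cite{GS}. Risk neutral examples in which it always pays to postpone a decision are classical \cite{Ro}. The fact that the growth rate can exceed the principal eigenvalue, on which our example rests, is discussed in \cite[Section 3.1]{BB}. Blackwell \cite{Bl} used non-Borel analytic sets as an obstruction in dynamic programming with uncountably many states and actions. In our examples the state space is countable and the action sets are finite.

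Section 2 proves the restrictions which hold in every model. Section 3 constructs and analyses a family of controlled walks. Sections 4 and 5 apply this family to the two problems, and Section 6 contains closing comments.

\section{\textbf{Restrictions Valid in Every Model}}

For $f:S\to[0,\infty)$ put
$$\cL^u_\theta f(i)=\sum_j\lambda_{ij}(u)f(j)+\theta c(i,u)f(i),\qquad A^uf(i)=\cL^u_\theta f(i)+Mf(i)\,.$$
A superscript $\bu\in\cU_s$ means that $u=\bu(i)$ in row $i$. The matrix $A^{\bu}$ has nonnegative entries, so it also acts on $[0,\infty]$-valued functions, with $0\cdot\infty=0$. For $\bu\in\cU$ write $A_t=A^{\bu(t,\cdot)}$. Iterating the backward equation in the Feynman-Kac formula gives
\begin{equation}\label{series}
\E_i^{\bu}\bigl[e^{\theta C_T}f(X_T)\bigr]=e^{-MT}\sum_{n\geq0}\ \int_{0<t_1<\dots<t_n<T}(A_{t_1}\cdots A_{t_n}f)(i)\,dt_1\cdots dt_n
\end{equation}
for bounded $f$, and then for all $f\geq0$ by monotone convergence. We begin with a verification lemma.

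\begin{lem}\label{verify}
Let $\bu\in\cU_s$ and $h:S\to(0,\infty)$ satisfy $\cL^{\bu}_\theta h\leq rh$.

\noindent{\rm(i)} We have $\E_i^{\bu}[e^{\theta C_T}h(X_T)]\leq e^{rT}h(i)$. Hence $J^{\bu}(\theta,\cdot)\leq r$ if $\inf h>0$.

\noindent{\rm(ii)} Let $r'>r$ and $g:S\to[1,\infty)$. Suppose that $\cL^{\bu}_\theta g$ is finite, and that $\cL^{\bu}_\theta g\leq r'g$ outside a finite set. Then for large $\beta$ the function $H=g+\beta h$ satisfies $\cL^{\bu}_\theta H\leq r'H$. Hence $J^{\bu}(\theta,\cdot)\leq r'$.
\end{lem}
\begin{proof}
Part (i) follows from \eqref{series} and $A^{\bu}h\leq(r+M)h$. For (ii), note that $\cL^{\bu}_\theta H-r'H\leq(\cL^{\bu}_\theta g-r'g)-\beta(r'-r)h$, and that the first term is positive at only finitely many states.
\end{proof}

The next result shows that stationary controls always come arbitrarily close to the value.

\begin{prop}\label{value}
For every $r>J^*(\theta)$ there are $\bv\in\cU_s$ and a finite function $h$ with $\inf h>0$ and $\cL^{\bv}_\theta h\leq rh$. Consequently $\inf_{\bv\in\cU_s}J^{\bv}(\theta,i)=J^*(\theta)$ for all $i$.
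\end{prop}
\begin{proof}
For $\bu\in\cU$ let $G^{\bu}(i)=\int_0^\infty e^{-rT}\E_i^{\bu}e^{\theta C_T}dT$. By \eqref{series},
$$G^{\bu}=\frac1{r+M}+\int_0^\infty e^{-(r+M)t}A_tG^{\bu(t+\cdot)}dt\,.$$
Define bounded functions by $h_0=0$ and $(r+M)h_{n+1}(i)=1+\min_uA^uh_n(i)$. They increase to a function $h\geq1/(r+M)$. By induction $h_n\leq G^{\bu}$ for all $\bu\in\cU$. Since $r>J^*(\theta)$, the function $h$ is finite at some state.

Let $\bv_n$ attain the minima defining $h_{n+1}$. Along a subsequence $\bv_n$ converges pointwise to some $\bv\in\cU_s$, and Fatou's lemma gives $A^{\bv}h\leq(r+M)h$. If $h(i)<\infty$ and $\lambda_{ij}(\bv(i))>0$, this inequality forces $h(j)<\infty$. So $h$ is finite everywhere by \textbf{(A4)}. Now apply Lemma \ref{verify}(i).
\end{proof}

We give $\cU_s=\prod_iU_i$ the product topology. Let $\Gamma$ be the set of $(\theta,\bu)\in(0,\infty)\times\cU_s$ for which there is $h:S\to(0,\infty)$ with $\cL^{\bu}_\theta h\leq J^*(\theta)h$.

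\begin{lem}\label{closed}
The set $\Gamma$ is closed, and each section $\Gamma_\theta=\{\bu:(\theta,\bu)\in\Gamma\}$ is nonempty.
\end{lem}
\begin{proof}
Suppose that $(\theta_n,\bu_n,r_n)\to(\theta,\bu,J^*(\theta))$ and $\cL^{\bu_n}_{\theta_n}h_n\leq r_nh_n$, where $h_n$ is finite and positive. Normalise by $h_n(0)=1$. Along a subsequence $h_n\to h$ pointwise in $[0,\infty]$, and Fatou's lemma gives $A^{\bu}h\leq(J^*(\theta)+M)h$. Thus the chain controlled by $\bu$ can leave neither $\{h<\infty\}$ nor $\{h=0\}$. As $h(0)=1$, \textbf{(A4)} shows that $h$ is finite and positive. Hence $(\theta,\bu)\in\Gamma$.

Taking $r_n=J^*(\theta_n)$ proves that $\Gamma$ is closed. Taking $\theta_n=\theta$ and $r_n\downarrow J^*(\theta)$, and using Proposition \ref{value} and the compactness of $\cU_s$, proves that $\Gamma_\theta$ is nonempty.
\end{proof}

We identify Markov controls which agree for almost all $t$. With convergence in measure on bounded time intervals for each $i$, the set $\cU$ is then a Polish space.

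\begin{thm}\label{necessary}
In every model the sets $\Theta_s\subset\Theta$ are analytic. Moreover there are $\theta_0>\delta/\bar c$ and a Borel map $\theta\mapsto\bu_\theta$ from $(0,\theta_0]$ to $\cU_s$ such that $\bu_\theta$ is optimal at $\theta$.
\end{thm}
\begin{proof}
Take $f=1$ in \eqref{series} and expand the matrix products. This writes $\E_i^{\bu}e^{\theta C_T}$ as a countable sum of nonnegative continuous functions of $(\theta,\bu)$. The expectation is monotone in $T$, so the upper limit defining $J^{\bu}$ may be taken along the integers. Hence the set of $(\theta,\bu)$ with $\bu$ optimal at $\theta$ is Borel, both in $(0,\infty)\times\cU$ and in $(0,\infty)\times\cU_s$. Its projections are $\Theta$ and $\Theta_s$.

By \textbf{(A5)}, $\cL^{\bu}_\theta V$ is finite, and it is at most $(\theta\bar c-\delta)V$ outside $\{0\}$. Lemma \ref{verify}(ii) with $g=V$ shows that every member of $\Gamma_\theta$ is optimal whenever
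\begin{equation}\label{small}
\theta\bar c-\delta\leq J^*(\theta)\,.
\end{equation}
Let $\theta_*=\delta/\bar c$. If $J^*(\theta_*)>0$, then \eqref{small} holds for all $\theta\leq\theta_0:=\theta_*+J^*(\theta_*)/\bar c$. A closed set with nonempty compact sections has a Borel selector \cite[Theorem 18.18]{Ke}, and a selector of $\Gamma$ is the required map.

Suppose that $J^*(\theta_*)=0$, and take $\bu\in\Gamma_{\theta_*}$ with its function $h$. Then $h(X_t)$ is a positive supermartingale. The chain is irreducible and recurrent by \textbf{(A4)} and \textbf{(A5)}, so $h$ is constant. Now $\cL^{\bu}_{\theta_*}h\leq0$ gives $c(i,\bu(i))=0$ for all $i$. Thus $\bu$ is optimal at every $\theta$.
\end{proof}

\begin{rem}\label{doeblin}
Let $\tau_0$ be the hitting time of $0$. Assumption {\rm(A6)} of \cite{GS} is that $m=\sup_{i,\bu}\E_i^{\bu}\tau_0$ is finite. In that case, for $\bu\in\Gamma_\theta$, optional stopping of the supermartingale $e^{-J^*(\theta)t}h(X_t)$ and Jensen's inequality give $h\geq h(0)e^{-J^*(\theta)m}$. So $\bu$ is optimal by Lemma \ref{verify}(i). Thus under {\rm(A6)} the conclusion of \cite[Theorem 4.3]{GS} needs neither the Lyapunov condition nor the small cost condition. This is the continuous time form of the existence result in \cite{CC1}, \cite{CC2}.
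\end{rem}

\section{\textbf{A Controlled Walk in the Quarter Plane}}

Multiplying all rates by $\delta$ and the cost by $\bar c$ replaces $J^{\bu}(\theta,i)$ by $\delta J^{\bu}(\theta\bar c/\delta,i)$. So in all constructions we take $\delta=\bar c=1$.

The idea is as follows. The controller steers a particle through a tree. Each vertex carries a guess for $1/\theta$ and a surcharge, and the growth rate is smallest when the guess is right and the surcharge vanishes. The particle is removed from the tree at a rate slightly above $1$, which gives stability. It then needs a long time to come home, and pays nothing on the way. Because of this delay, for large $\theta$ the value is decided by the paths which are never removed.

Let $\mathbb T=\{0,1,2,\dots\}^2$ and $o=(0,0)$. The \emph{level} of $w=(x,y)$ is $|w|=x+y$. If $|w|=n$, write $n+1=2^l+m$ with $0\leq m<2^l$. Declare $(x,y+1)$ to be a child of $w$ if $x\leq2m$, and $(x+1,y)$ to be a child of $w$ if $x\geq2m$. Every $w\neq o$ then has exactly one parent $w^-$, so $\mathbb T$ is a tree with root $o$. Every vertex has a child. A vertex with two children is a \emph{fork}. A \emph{branch} is a sequence $o=\xi_0,\xi_1,\dots$ in which each term is a child of the preceding one.

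A branch which has abscissa $x$ at level $2^l-1$ makes $x$ steps to the right and is then at a fork. So every branch meets infinitely many forks. At each fork record $1$ for a step to the right and $0$ for a step upwards. This identifies the branches with the infinite binary sequences. The \emph{word} of a vertex $w$ is the finite sequence recorded on the way from $o$ to $w$.

A \emph{labelling} assigns to each vertex a pair $(p,\epsilon)\in[0,1]\times(0,1]$, subject to two conditions.

\noindent\textbf{(L1)} Along each branch $p$ is nondecreasing and $\epsilon$ converges. The limit of $(p,\epsilon)$ is called the \emph{limit label} of the branch.

\noindent\textbf{(L2)} Each rational point of $[0,1]\times(0,1]$ is the limit label of some branch.

Fix two labellings, numbered $k=1,2$, and put
$$Z_k=\{\theta\geq1:(1/\theta,0)\mbox{ is a limit label of the $k$th labelling}\}\,.$$
Fix also $q\in(0,1/6]$ and let $\eta=q^2/24$. The state space is $S=\mathbb T\times\{0,1,2,3,4\}$, and the distinguished state is $0=(o,0)$. We call the second coordinate the phase. There is a choice of action only in phases 1 and 2.

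\noindent\textbf{Phase 0:} The cost is $0$. If $w\neq o$, the chain jumps from $(w,0)$ to $(w^-,0)$ at rate $2$. It jumps from $(o,0)$ to $(o,4)$ at rate $q\eta$.

\noindent\textbf{Phases 1 and 2:} In state $(w,k)$ the controller may
\begin{itemize}
\item \emph{advance} to a chosen child $w'$ of $w$, which gives a jump to $(w',k)$ at rate $q$;
\item \emph{retreat}, if $w\neq o$, which gives a jump to $(w^-,k)$ at rate $q$;
\item \emph{wait}, if $k=2$, which gives no jump within the phase.
\end{itemize}
Advancing and waiting carry the label of $w$ in the $k$th labelling. Retreating carries the label $(0,1)$. An action with label $(p,\epsilon)$ has cost $c$, and also gives a jump to $(w,0)$ at rate $\kappa$, where
$$c=1-\eta+\eta p^2,\qquad\kappa=1+3q+2\eta p-\eta\epsilon\,.$$

\noindent\textbf{Phase 3:} The cost is $c=(1+4q)/(1+5q)$. The chain jumps from $(w,3)$ to $(w+(1,0),3)$ at rate $q$, and to $(w,0)$ at rate $\kappa=1+2q$.

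\noindent\textbf{Phase 4:} The cost is $0$. The chain jumps from $(w,4)$ to each of $(w+(1,0),4)$, $(w+(0,1),4)$, $(w,1)$, $(w,2)$, $(w,3)$ at rate $1$, and to $(w,0)$ at rate $4$.

We call this controlled chain a \emph{labelled walk}. Each state has at most four actions, each jump is a unit step or a change of phase, and the nonzero jump rates lie in $[q\eta,4]$. Note that $1+2q\leq\kappa\leq2$ in phases 1, 2 and 3. Phase 4 is there for irreducibility, and phase 3 serves to handle small $\theta$.

\begin{lem}\label{model}
A labelled walk is a model with $\delta=\bar c=1$. Moreover $\PP_i^{\bu}(X_1=j)>0$ for all $i,j\in S$ and $\bu\in\cU$.
\end{lem}
\begin{proof}
Conditions \textbf{(A1)}-\textbf{(A3)} are clear. From any state one can reach $0$ through phase 0, and then any other state through phase 4, by jumps whose rates are at least $q\eta$ under every action. This gives \textbf{(A4)} and the last assertion.

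Let $V(w,0)=2^{|w|}$ and $V(w,k)=\eta^{-1}2^{|w|}$ for $k\neq0$. The ratio $\sum_j\lambda_{ij}(u)V(j)/V(i)$ is at most $q$ at the state $0$, and equals $-1$ elsewhere in phase 0. In phases 1, 2 and 3 it is at most $q-(1+2q)(1-\eta)\leq-1$. In phase 4 it equals $2-4(1-\eta)\leq-1$. So \textbf{(A5)} holds with $b=2$.
\end{proof}

In phase 3 the quantity $\theta c-\kappa$ equals
$$\mu(\theta)=\theta-1-3q+q\Bigl(1-\frac{\theta}{1+5q}\Bigr)\,.$$
In phases 1 and 2 we have $\theta c-\kappa=L(\theta)+a$, where
\begin{equation}\label{excess}
L(\theta)=(1-\eta)\theta-1-3q-\frac\eta\theta\,,\qquad a=\eta\Bigl[\theta\Bigl(p-\frac1\theta\Bigr)^2+\epsilon\Bigr]\,.
\end{equation}
We call $a$ the \emph{excess} of the label $(p,\epsilon)$, and of any action or vertex with this label. Put $R(\theta)=\max\{L(\theta),\mu(\theta)\}$. We need three estimates:
\begin{align}
\theta c-\kappa&\leq\mu(\theta)\ \mbox{ in phases }1,2,3&&\mbox{if }\theta\leq1+4q\,,\label{e1}\\
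R(\theta)&\geq q&&\mbox{if }\theta\geq1+4q\,,\label{e2}\\
R(\theta)&=L(\theta)&&\mbox{if }\theta\geq1+6q\,.\label{e3}
\end{align}
For \eqref{e1}, in phases 1 and 2 we have $\theta c-\kappa\leq\theta-1-3q+\eta$, and $\eta\leq q^2/(1+5q)$. For \eqref{e2}, $\mu$ is increasing and $\mu(1+4q)\geq q$. For \eqref{e3}, use $1\leq\theta/(1+6q)$ to get
$$L(\theta)-\mu(\theta)=q\Bigl(\frac\theta{1+5q}-1\Bigr)-\eta\Bigl(\theta+\frac1\theta\Bigr)\geq\theta\Bigl(\frac{q^2}4-2\eta\Bigr)>0\,.$$

We first bound the cost from below. For $k=1,2,3$ let $\widetilde\PP^{\bu}_k$ be the law of the chain started at $(o,k)$, with the jumps to phase 0 deleted. This law does not depend on $\theta$. We say that a path \emph{converges to} a branch $\xi$ if, for each $n$, it eventually stays among the descendants of $\xi_n$.

\begin{lem}\label{lower}
{\rm(i)} $J^*(\theta)\geq R(\theta)$ for all $\theta>0$.

\noindent{\rm(ii)} Let $k=1$ and $\bu\in\cU$, or let $k=2$ and $\bu\in\cU_s$. If $J^{\bu}(\theta,(o,k))\leq L(\theta)$, then $\widetilde\PP^{\bu}_k$-almost surely the path converges to a branch with limit label $(1/\theta,0)$ in the $k$th labelling. If $\bu$ is stationary, then this branch is not random, and $\bu$ advances along it.
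\end{lem}
\begin{proof}
Keeping only the paths which stay in phase $k$ up to time $T$ gives
\begin{equation}\label{kill}
\E^{\bu}_{(o,k)}e^{\theta C_T}\geq\widetilde\E^{\bu}_k\exp\int_0^T(\theta c-\kappa)\,dt\,.
\end{equation}
By Lemma \ref{model} and the Markov property,
\begin{equation}\label{shift}
J^{\bu}(\theta,i)\geq J^{\bu(1+\cdot)}(\theta,(o,k))\quad\mbox{for all }i\in S\,.
\end{equation}
Since the excess is nonnegative, these two inequalities give (i).

For (ii), let $Y_T$ be the integral over $[0,T]$ of the excess of the action in use. By \eqref{kill} and the hypothesis, $\widetilde\E^{\bu}_ke^{Y_T}=e^{o(T)}$. Markov's inequality gives $\sum_n\widetilde\PP^{\bu}_k(Y_n\geq sn)<\infty$ for every $s>0$. As $Y$ is nondecreasing, the Borel-Cantelli lemma shows that $Y_T/T\to0$ almost surely.

If a stationary control reaches a vertex at which it waits, the path stays there for ever with a positive excess. This contradicts $Y_T/T\to0$. So in both cases the control never waits, and the number $N_T$ of jumps is a Poisson process of rate $q$. Let $o=w_0,w_1,\dots$ be the vertices visited, and let $a_m$ be the excess of the action which produces the jump from $w_m$ to $w_{m+1}$. The difference $\sum_{m<N_T}a_m-qY_T$ is the integral of a bounded predictable process with respect to $N_t-qt$. It is therefore $o(T)$ almost surely, by the strong law for martingales. Hence
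\begin{equation}\label{cesaro}
a_0+\dots+a_m=o(m)\quad\mbox{almost surely}\,.
\end{equation}

Fix a path which satisfies \eqref{cesaro}. Each retreat has excess at least $\eta$, so only $o(m)$ of the first $m$ steps are retreats. Thus $|w_m|/m\to1$. Let $m_n$ be the last index with $|w_m|=n$. Then $m_n$ is strictly increasing and $m_n/n\to1$. After the index $m_n$ the path stays among the proper descendants of $\xi_n:=w_{m_n}$. So $\xi$ is a branch and the path converges to it. The step taken at the index $m_n$ is an advance, so $a_{m_n}$ is the excess of $\xi_n$. By \eqref{cesaro} the excesses of $\xi_0,\dots,\xi_n$ add up to $o(n)$. They converge by \textbf{(L1)}, so their limit is $0$. By \eqref{excess} the limit label is $(1/\theta,0)$.

If $\bu$ is stationary, the sequence $(w_m)$ is deterministic. A retreat would repeat a vertex and make this sequence eventually periodic, which contradicts $|w_m|\to\infty$. So $w_n=\xi_n$ for all $n$.
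\end{proof}

We now bound the cost from above. Fix $\theta\geq1+4q$ and put $\gamma=(1+q/5)^{-1}$. Then
\begin{equation}\label{gamma}
2(\gamma^{-2}-1)\leq q,\qquad q(1-\gamma)\geq q^2/6=4\eta\,.
\end{equation}
A \emph{route} in phase $k\in\{1,2\}$ is a branch on which $p\leq1/\theta$ in the $k$th labelling. In phase 2 we also count the finite initial segments of such branches as routes. The \emph{defect} of an infinite route is the limit of the excess along it. The defect of a finite route with last vertex $z$ is the excess of $z$ plus $\gamma^{|z|}$.

A pair of routes, one in each phase, defines a stationary control. It retreats off the route, advances along the route, and waits at the last vertex of a finite route. Every action that it uses has $p\leq1/\theta\leq1$, and so has excess at most $2\eta$.

\begin{lem}\label{upper}
Let $\theta\geq1+4q$. Let $\bu$ be defined by two routes with defects at most $\Delta$, and let $r>R(\theta)+\Delta$. Then there is a finite function $H\geq1$ with $\cL^{\bu}_\theta H\leq rH$. These functions can be chosen so that the ratio of two of them is bounded whenever they have the same route in phase 1 and finite routes in phase 2.
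\end{lem}
\begin{proof}
Write $R=R(\theta)$. Let $d_k(w)\in[0,|w|]$ be the distance in the tree from $w$ to the route in phase $k$. For a constant $K\geq\eta^{-1}$ define $h$ and $g$ as follows.
$$\begin{array}{c|cccc}
\mbox{phase}&0&k=1,2&3&4\\ \hline
h&\gamma^{2|w|}&\eta^{-1}\gamma^{|w|-2d_k(w)}&\eta^{-1}\gamma^{|w|}&\eta^{-1}\gamma^{-|w|}\\
g&1&K\gamma^{-d_k(w)}&K&K\gamma^{-|w|}
\end{array}$$
A jump into phase 0 multiplies $h$ by at most $\eta\gamma^{|w|}$, and $g$ by at most $1/K\leq\eta$. A jump from phase 4 to phase 1, 2 or 3 increases neither function.

We estimate $\cL^{\bu}_\theta h/h$. At the state $0$ it is $q\eta(\eta^{-1}-1)\leq q$, and elsewhere in phase 0 it is $2(\gamma^{-2}-1)\leq q$. In phase 4 it is at most
\begin{equation}\label{four}
2(\gamma^{-1}-1)-4(1-\eta)\leq0\,.
\end{equation}
Every jump within phase 1, 2 or 3 multiplies $h$ by $\gamma$. Indeed, both a retreat towards the route and an advance along it raise $|w|-2d_k(w)$ by one. So at the states of these phases where $\bu$ does not wait, \eqref{gamma} bounds the ratio by
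\begin{equation}\label{move}
(\theta c-\kappa)-q(1-\gamma)+\kappa\eta\leq(R+2\eta)-4\eta+2\eta=R\,.
\end{equation}
At the last vertex $z$ of a finite route the ratio is at most $(\theta c-\kappa)+2\eta\gamma^{|z|}\leq R+\Delta$. In view of \eqref{e2} we have shown that $\cL^{\bu}_\theta h\leq(R+\Delta)h$ everywhere.

Next we estimate $\cL^{\bu}_\theta g/g$. It vanishes in phase 0 outside the state $0$, and \eqref{four} bounds it in phase 4. Off the routes in phases 1 and 2, a retreat multiplies $g$ by $\gamma$, so \eqref{move} applies. On the routes and in phase 3, jumps within the phase leave $g$ unchanged, so the ratio is at most $\theta c-\kappa+2/K$. Choose $K$ with $2/K<r-R-\Delta$. The last bound is then less than $r$ in phase 3, and at all but finitely many vertices of the routes. Lemma \ref{verify}(ii) now gives $H=g+\beta h$.

If the route in phase 2 is finite, then $|w|-d_2(w)$ is bounded. So replacing it by another finite route, or changing $K$ and $\beta$, alters $H$ by a factor which is bounded above and away from zero.
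\end{proof}

The two bounds together solve the control problem.

\begin{thm}\label{walk}
For a labelled walk the following hold.

\noindent{\rm(i)} $J^*(\theta)=R(\theta)$ for $\theta\geq1+4q$.

\noindent{\rm(ii)} $(0,1+4q]\cup(Z_1\cap Z_2)\subset\Theta_s$ and $Z_1\subset\Theta$.

\noindent{\rm(iii)} Let $\theta\geq1+6q$, and suppose that $J^{\bu}(\theta,i)=J^*(\theta)$ for some $\bu\in\cU$ and some $i$. Then $\theta\in Z_1$. If $\bu$ is stationary, then $\theta\in Z_1\cap Z_2$.
\end{thm}
\begin{proof}
(i) Apply \textbf{(L2)} with a rational $p\leq1/\theta$ close to $1/\theta$ and a small rational $\epsilon$. By \textbf{(L1)} this gives infinite routes of arbitrarily small defect in both phases. Lemmas \ref{upper} and \ref{verify}(i) give $J^*(\theta)\leq R(\theta)$, and Lemma \ref{lower}(i) gives the reverse inequality.

(ii) First let $\theta\leq1+4q$. Let $g=1$ in phase 0 and $g=K\geq1$ elsewhere. By \eqref{e1} and Lemma \ref{lower}(i), outside the state $0$ and for every action,
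$$\cL^u_\theta g\leq\max\{0,\mu(\theta)+2/K\}\,g\leq(J^*(\theta)+2/K)\,g\,.$$
Since $K$ is arbitrary, Lemma \ref{verify}(ii) shows that every member of $\Gamma_\theta$ is optimal. So $\theta\in\Theta_s$ by Lemma \ref{closed}.

Now let $\theta>1+4q$. If $\theta\in Z_k$, then phase $k$ has an infinite route of defect $0$. So for $\theta\in Z_1\cap Z_2$, Lemmas \ref{upper} and \ref{verify}(i) give an optimal stationary control.

Suppose only that $\theta\in Z_1$. Fix a route of defect $0$ in phase 1. Long initial segments of the routes used in (i) give finite routes in phase 2 whose defects tend to $0$. Lemma \ref{upper} yields controls $\bu_n\in\cU_s$, numbers $r_n\to R(\theta)$, functions $H_n\geq1$ and constants $B_n\geq1$ such that
$$\cL^{\bu_n}_\theta H_n\leq r_nH_n,\qquad H_{n+1}\leq B_nH_n\,.$$
Choose $0=T_0<T_1<\cdots$ with $T_n\to\infty$ and $\log(B_1\cdots B_n)\leq T_n/n$. Put $\bu(t,\cdot)=\bu_n$ and $r(t)=r_n$ for $T_{n-1}\leq t<T_n$. Apply Lemma \ref{verify}(i) on the successive intervals. For $T_n\leq T<T_{n+1}$ this gives
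$$\E_i^{\bu}e^{\theta C_T}\leq\E_i^{\bu}\bigl[e^{\theta C_T}H_{n+1}(X_T)\bigr]\leq H_1(i)\,B_1\cdots B_n\exp\int_0^Tr(t)\,dt\,.$$
Hence $J^{\bu}(\theta,i)\leq R(\theta)$ for all $i$, and $\theta\in\Theta$.

(iii) By (i) and \eqref{e3}, $J^*(\theta)=L(\theta)$. By \eqref{shift}, $J^{\bu(1+\cdot)}(\theta,(o,k))\leq L(\theta)$ for $k=1,2$. Now apply Lemma \ref{lower}(ii).
\end{proof}

\section{\textbf{Existence of Optimal Controls}}

It remains to choose the labels. Let $f:\mathcal N\to(0,1]$ be continuous, and let $(p_j,\epsilon_j)$, $j\geq1$, enumerate the rational points of $[0,1]\times(0,1]$. We label each vertex according to its word. Exactly one of the following cases applies.
\begin{enumerate}
\item[(a)] The word is $0^j$ with $j\geq0$. The label is $(0,1)$.
\item[(b)] The word begins with $0^j1$, where $j\geq1$. The label is $(p_j,\epsilon_j)$.
\item[(c)] The word is $1\,0^{s_1}1\,0^{s_2}1\cdots0^{s_m}1\,0^j$ with $m,j\geq0$. The label is
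$$p=\inf\{f(s'):s'\in\mathcal N\mbox{ begins with }s_1,\dots,s_m\},\qquad\epsilon=\frac1{m+1}\,.$$
\end{enumerate}

\begin{lem}\label{labels}
These rules define a labelling. Its limit labels with $\epsilon=0$ are exactly the pairs $(f(s),0)$, $s\in\mathcal N$. They come from the branches $1\,0^{s_1}1\,0^{s_2}1\cdots$ and from no others.
\end{lem}
\begin{proof}
The root has $p=0$, and $p$ does not decrease from a vertex to its child. Along the branch $1\,0^{s_1}1\,0^{s_2}1\cdots$ we have $\epsilon\to0$, and $p\to f(s)$ by continuity. Along any other branch the label is eventually constant, with $\epsilon>0$. This proves \textbf{(L1)} and the description of the limit labels. Case (b) gives \textbf{(L2)}.
\end{proof}

We can now prove the main theorem.

\begin{thm}\label{main}
Let $\delta,\bar c>0$ and $E,E'\subset(0,\infty)$. The following are equivalent.

\noindent{\rm(i)} There is a model satisfying \textbf{(A1)}-\textbf{(A5)} with $\Theta_s=E$ and $\Theta=E'$.

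\noindent{\rm(ii)} The sets $E$ and $E'$ are analytic, and $(0,\theta_0]\subset E\subset E'$ for some $\theta_0>\delta/\bar c$.

\noindent When {\rm(ii)} holds, the model can be taken to be a rescaled labelled walk. In this model the value is not attained from any initial state by a stationary control if $\theta\notin E$, or by a Markov control if $\theta\notin E'$.
\end{thm}
\begin{proof}
Theorem \ref{necessary} shows that (i) implies (ii). For the converse take $\delta=\bar c=1$, and choose $q\in(0,1/6]$ with $1+6q\leq\theta_0$. The sets
$$\{1/\theta:\theta\in E',\ \theta\geq1\}\quad\mbox{and}\quad\{1/\theta:\theta\in E,\ \theta\geq1\}$$
are nonempty and analytic, so each is the range of a continuous map on $\mathcal N$. Use the first map to label phase 1 and the second to label phase 2. By Lemma \ref{labels}, $Z_1=E'\cap[1,\infty)$ and $Z_2=E\cap[1,\infty)$. Theorem \ref{walk}(ii) gives $E\subset\Theta_s$ and $E'\subset\Theta$. Every $\theta\notin E$ exceeds $1+6q$, so Theorem \ref{walk}(iii) gives the reverse inclusions and the last assertion.
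\end{proof}

\begin{rem}
Fix any $\theta_0>\delta/\bar c$. Beyond $\theta_0$ an optimal control may exist for no $\theta$, for the rational $\theta$ only, for the irrational $\theta$ only, or for all $\theta$ but one. It may also happen that beyond $\theta_0$ an optimal Markov control always exists and an optimal stationary control never does. Since $E$ need not be Borel, no criterion which defines a Borel set of $\theta$ in each model can be necessary and sufficient for existence. The value gives no sign of any of this: for $\theta\geq1+6q$ it is the rational function $L(\theta)$, whatever the labels are.
\end{rem}

\begin{rem}
The HJB equation gives no sign of it either. For a labelled walk and every $\theta>0$, the equation
$$\min_{u\in U_i}\cL^u_\theta\psi(i)=J^*(\theta)\psi(i),\qquad i\in S,$$
has a positive solution. This follows from the usual exhaustion by finite sets $S_n\uparrow S$. Take $h$ from Lemma \ref{closed}. Starting from $h$, iterate $\psi\mapsto\min_uA^u\psi/(J^*(\theta)+M)$ on $S_n$, keeping $\psi=h$ outside $S_n$. The iterates decrease to a function $\psi_n\geq0$ which solves the equation on $S_n$. Under a minimising control the chain cannot leave the finite set $\{\psi_n=0\}$, so this set is empty by \textbf{(A4)}. The proof of Lemma \ref{closed} shows that a subsequence of $\psi_n/\psi_n(0)$ has a finite positive limit. Each equation involves finitely many terms, so the limit is a solution.

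If $\theta\notin\Theta_s$, no minimising selector of any positive solution is optimal. So in the verification statement of \cite[Remark 5.3]{GS} the bounds on the solution cannot be replaced by positivity, even when the eigenvalue is the true value.
\end{rem}

\section{\textbf{Selection of Optimal Controls}}

For finite models the policy improvement algorithm of \cite{GS} finds an optimal control in finitely many steps. On a countable space one would hope for a sequence of controls which converges to an optimal one whenever an optimal one exists. We show that beyond the small cost threshold this cannot be achieved.

We use a theorem of Novikov \cite{No}; see also \cite[Section 35]{Ke}. It states that every uncountable Polish space contains disjoint sets $D_0,D_1$, with analytic complements, such that no Borel set contains $D_1$ and is disjoint from $D_0$.

\begin{thm}\label{select}
Let $I\subset(\delta/\bar c,\infty)$ be a compact interval of positive length. There are a rescaled labelled walk with $\Theta_s=(0,\infty)$ and a state $i_*$ with the following properties.

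\noindent{\rm(i)} If $\bu_\theta\in\cU_s$ is optimal at $\theta$ for each $\theta\in I$, then $\theta\mapsto\bu_\theta(i_*)$ is not Borel.

\noindent{\rm(ii)} There is no Borel map $\theta\mapsto\bu_\theta$ from $I$ to $\cU$ such that each $\bu_\theta$ is optimal at $\theta$.
\end{thm}
\begin{proof}
Take $\delta=\bar c=1$, and choose $q\in(0,1/6]$ with $1+6q\leq\min I$. Let $D_0,D_1\subset I$ be as in Novikov's theorem. For $j=0,1$ let $f_j$ be a continuous map of $\mathcal N$ onto the analytic set $\{1/\theta:\theta\geq1,\ \theta\notin D_j\}$. Define
$$f(s_1,s_2,\dots)=\begin{cases}f_0(s_2,s_3,\dots)&\mbox{if }s_1=0,\\ f_1(s_2,s_3,\dots)&\mbox{if }s_1\geq1.\end{cases}$$
This map is continuous. Its range is $(0,1]$, because $D_0$ and $D_1$ are disjoint. Label both phases by means of $f$. Then $Z_1=Z_2=[1,\infty)$, and $\Theta_s=(0,\infty)$ by Theorem \ref{walk}(ii). On $I$ we have $J^*=L$, so Lemma \ref{lower}(ii) with $k=1$ applies to every control which is optimal at some $\theta\in I$.

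Let $z$ be the fork whose word is $1$, and let $z'$ be its child with word $11$. By Lemma \ref{labels}, a branch with limit label $(1/\theta,0)$ passes through $z$, and it continues to $z'$ exactly when $s_1=0$. So it must continue to $z'$ if $\theta\in D_1$, and it cannot do so if $\theta\in D_0$.

For (i) take $i_*=(z,1)$. By Lemma \ref{lower}(ii), the set of $\theta\in I$ for which $\bu_\theta(i_*)$ is the advance to $z'$ contains $D_1$ and is disjoint from $D_0$. Hence it is not Borel.

For (ii) let $F$ be the event that the path eventually stays among the descendants of $z'$. The finite dimensional distributions of $\widetilde\PP^{\bu}_1$ are Borel functions of $\bu$, by \eqref{series} for that chain with $\theta=0$. By the monotone class theorem so is $\widetilde\PP^{\bu}_1(F)$. If $\theta\mapsto\bu_\theta$ were a Borel choice of optimal controls, then $\{\theta\in I:\widetilde\PP^{\bu_\theta}_1(F)=1\}$ would be a Borel set. By Lemma \ref{lower}(ii) it would contain $D_1$ and be disjoint from $D_0$, which is impossible.
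\end{proof}

A pointwise limit of Borel maps is Borel. So if the iterates of a scheme are Borel functions of $\theta$, then in this model they fail to converge to an optimal control for some $\theta\in I$. This applies to any form of policy iteration, value iteration, truncation or discounted approximation whose iterates have that property. By Theorem \ref{necessary}, the constant $\delta/\bar c$ in Theorem \ref{select} cannot be lowered.

There is a similar obstruction at a single value of $\theta$. By a theorem of Kleene (see \cite[Chapter 16]{Rg}), there is a computable tree $\mathcal T$ of finite sequences of nonnegative integers which has an infinite path, but no hyperarithmetical one. All that we need about the hyperarithmetical functions is that they include every pointwise limit of a computable sequence of integer valued functions, and that anything computable from one of them is again hyperarithmetical.

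\begin{thm}
Let $\delta=\bar c=1$ and let $\theta>1$ be rational. There is a labelled walk, whose rates and costs are computable rational valued functions of the states and the action, which has an optimal stationary control at $\theta$ but no hyperarithmetical one. In particular no computable sequence of stationary controls converges pointwise to a control which is optimal at $\theta$.
\end{thm}
\begin{proof}
Choose a rational $q\in(0,1/6]$ with $1+6q\leq\theta$. In both phases use the rules (a) and (b) of Section 4, with a computable enumeration. In case (c) use the label $(1/\theta,1/(m+1))$ if $(s_1,\dots,s_m)\in\mathcal T$, and the label $(1/\theta,1)$ otherwise. Conditions \textbf{(L1)} and \textbf{(L2)} hold, and the data are rational and computable.

The branches with limit label $(1/\theta,0)$ are the branches $1\,0^{s_1}1\,0^{s_2}1\cdots$ for which $s$ is an infinite path of $\mathcal T$. So $\theta\in Z_1\cap Z_2\subset\Theta_s$. Since $J^*(\theta)=L(\theta)$, Lemma \ref{lower}(ii) shows that an optimal stationary control advances along such a branch in phase 1. By following its actions from $(o,1)$ one computes an infinite path of $\mathcal T$. Hence the control is not hyperarithmetical.
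\end{proof}

\begin{rem}
Both theorems concern convergence to an exactly optimal control. Nearly optimal stationary controls exist in every model by Proposition \ref{value}, and we do not claim that the costs of the iterates of a scheme fail to approach the value.
\end{rem}

\section{\textbf{Conclusion}}

For irreducible chains with bounded rates, bounded cost and a geometric Lyapunov function, we have found all possible pairs of sets of risk parameters at which optimal stationary controls and optimal Markov controls exist. The range $\theta\bar c\leq\delta$ is the exact range in which existence is guaranteed for every model, and a Borel choice of an optimal control is guaranteed on no longer interval. Our examples use the quarter plane in order to accommodate a tree with uncountably many branches. We do not know which sets occur for walks on a half line with finitely many phases, or for nondegenerate controlled diffusions.

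\begin{thebibliography}{99}

\bibitem{BPS} N. B\"auerle, M. Pitera and \L. Stettner, \textit{Blackwell optimality and policy stability for long-run risk sensitive stochastic control}, arXiv:2406.15952.
\bibitem{BB} A. Biswas and V. S. Borkar, \textit{Ergodic risk-sensitive control: a survey}, arXiv:2301.00224.
\bibitem{BP} A. Biswas and S. Pradhan, \textit{Ergodic risk-sensitive control of Markov processes on countable state space revisited}, ESAIM Control Optim. Calc. Var. 28 (2022); arXiv:2104.04825.
\bibitem{Bl} D. Blackwell, \textit{Discounted dynamic programming}, Ann. Math. Statist. 36 (1965), 226-235.
\bibitem{CC1} R. Cavazos-Cadena, \textit{Optimality equations and inequalities in a class of risk-sensitive average cost Markov decision chains}, Math. Methods Oper. Res. 71 (2010), 47-84.
\bibitem{CC2} R. Cavazos-Cadena, \textit{Characterization of the optimal risk-sensitive average cost in denumerable Markov decision chains}, Math. Oper. Res. 43 (2018), 1025-1050.
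\bibitem{CF} R. Cavazos-Cadena and E. Fern\'andez-Gaucherand, \textit{Controlled Markov chains with risk-sensitive criteria: average cost, optimality equations, and optimal solutions}, Math. Methods Oper. Res. 49 (1999), 299-324.
\bibitem{GS} M. K. Ghosh and S. Saha, \textit{Risk-sensitive control of continuous time Markov chains}, Stochastics 86 (2014), 655-675; arXiv:1409.4032.
\bibitem{GH} X. Guo and Y. Huang, \textit{Risk-sensitive average continuous-time Markov decision processes with unbounded transition and cost rates}, J. Appl. Probab. 58 (2021), 523-550.
\bibitem{HM} R. A. Howard and J. E. Matheson, \textit{Risk-sensitive Markov decision processes}, Management Sci. 18 (1972), 356-369.
\bibitem{Ja} A. Ja\'skiewicz, \textit{Average optimality for risk-sensitive control with general state space}, Ann. Appl. Probab. 17 (2007), 654-675.
\bibitem{Ke} A. S. Kechris, \textit{Classical Descriptive Set Theory}, Springer-Verlag, New York, 1995.
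\bibitem{No} P. Novikoff, \textit{Sur les fonctions implicites mesurables B}, Fund. Math. 17 (1931), 8-25.
\bibitem{Rg} H. Rogers, Jr., \textit{Theory of Recursive Functions and Effective Computability}, McGraw-Hill, New York, 1967.
\bibitem{Ro} S. M. Ross, \textit{Introduction to Stochastic Dynamic Programming}, Academic Press, New York, 1983.
\bibitem{St} R. E. Strauch, \textit{Negative dynamic programming}, Ann. Math. Statist. 37 (1966), 871-890.

\end{thebibliography}
\end{document}
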